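# Second-order minimax width of simultaneous confidence bands for the error distribution function in nonparametric regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The smallest possible maximal width of a simultaneous confidence band (SCB) for the error distribution in nonparametric regression is studied to second order. The errors are assumed to be independent of the covariates, with a Lipschitz density and more than four moments. The regression function must be estimable at a polynomial rate faster than $n^{-1/3}$. Near an error law with regular tails, the local minimax half-width over an analytic class with strip parameter $\gamma$ is shown to be $n^{-1/2}[d-\{\kappa^*a+o(1)\}(2\gamma/\log n)^{1/2}]$. Here $d$ is the usual critical value, $a$ is a functional of the limit process, and $\kappa^*$ is a universal constant defined by a Bessel process. The exact constant is also found for Gevrey classes. For Hölder smoothness $\beta\ge1$ only the exponent is found: the saving in the critical value is $n^{-1/(4\beta+2)+o(1)}$. A data-driven smooth SCB attains these savings without knowing the smoothness, with a constant that can be made arbitrarily close to the optimal one. For all large $n$ its coverage is at least nominal over the whole Lipschitz class.

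**Keywords:** Bessel process; Confidence band; Error distribution; Kernel; Second-order minimaxity

## 1. Introduction

Let $(X_i,Y_i)$, $i=1,\ldots,n$, be independent observations from the regression model

$$Y_i=m(X_i)+Z_i. \tag{1}$$

The covariates have a common law on an arbitrary space. The errors are independent of them and have mean zero, cumulative distribution function (cdf) $F$ and density $f$.

The first-order theory of estimating $F$ is well developed. Akritas and Van Keilegom (2001) proved weak convergence of the residual empirical process. Müller et al. (2004, 2007) obtained efficient estimators with influence function

$$\psi_z(y)=I(y\le z)-F(z)+f(z)y,$$

and Neumeyer (2009) justified a smooth residual bootstrap. Let $G$ be the centered Gaussian process with covariance $\mathrm E\,\psi_z(Z_1)\psi_{z'}(Z_1)$, and let $d_F$ be the $(1-\alpha)$ quantile of $\|G\|=\sup_z|G(z)|$. All these methods lead to a simultaneous confidence band (SCB) of half-width about $d_F/\sqrt n$.

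Gu et al. (2021), following Wang et al. (2013), centered such a band at a kernel distribution estimator (KDE). In their simulations it was about 30% narrower than the Kolmogorov band of the unobserved errors. It also covered $F$ more often than a band of nearly the same width centered at the residual empirical distribution function (EDF). First-order theory cannot explain the second finding, because the two centers have the same limit process. The finding suggests that smoothing can buy a further reduction in width. Our aim is to find how large a reduction any method can achieve, and whether it can be had when the smoothness of $F$ is unknown.

For observed samples and quadratic loss, the benefit of smoothing is classical; see Reiss (1981), Berg and Politis (2009) and Chacón et al. (2014). The work closest to ours is that of Golubev and Levit (1996a,b), who found exact second-order minimax terms in that setting. There a bandwidth $h$ gives a relative gain of order $h$. In the supremum norm, Giné and Nickl (2010) constructed smooth estimators that are efficient to first order. For recent work on bands for a cdf, see Dümbgen and Wellner (2023) and Adell et al. (2026). We know of no published second-order minimax theorem for the width of such a band.

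Our estimators are built in two steps.

**Step 1:** Split the indices into two halves and estimate $m$ on each half, as in Schick (1986). For each $i$, compute $Y_i-\hat m(X_i)$ with the estimator from the other half. Subtract the average of these $n$ numbers to obtain the residuals $\hat Z_1,\ldots,\hat Z_n$.

**Step 2:** With $K_h=h^{-1}K(\cdot/h)$, form the EDF and the KDE

$$\hat F_n(z)=n^{-1}\sum_{i=1}^nI(\hat Z_i\le z),\qquad \hat F_h=K_h*\hat F_n. \tag{2}$$

The gain in the supremum norm turns out to be of order $\sqrt h$. Near its maximum, $G$ has a cusp described by a Bessel process, and smoothing cuts off the tip. Asmussen et al. (1995) used this description to study the discretization error of a Brownian maximum. We combine it with a posterior comparison to show that, over analytic and Gevrey classes, no estimator gains more than the best flat-top kernels. We then choose $h$ from the data without losing coverage. This step borrows the comparison across scales of Lepskii (1990) and the estimation of squared bias of Robins and van der Vaart (2006).

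Section 2 states the results, Section 3 describes how the band is computed, and Section 4 discusses what remains open. All proofs are in the Appendix.

## 2. Smooth SCB and its minimax width

Fix $\alpha\in(0,1)$, $L>0$, $\rho>4$ and the law of the covariates. We use the following assumptions.

- **(A1)** *$F$ belongs to the class $\mathcal F$ of cdfs with mean zero, $\mathrm E|Z_1|^\rho\le L$, and a density satisfying $|f(z)-f(z')|\le L|z-z'|$ on $\mathbb R$.*
- **(A2)** *$m$ belongs to a class $\mathcal M$ that is closed under adding constants. There is $\nu\in(0,1/60]$ such that, for all large $n$, both estimators in Step 1 satisfy*
$$\sup_{m\in\mathcal M,\,F\in\mathcal F}\mathbb P\{\|\hat m-m\|_{L^2(X)}>n^{-1/3-\nu}\}\le n^{-1/6-\nu}.$$
- **(A3)** *There are constants $c,C>0$ such that $f\ge c\{F(1-F)\}^C$ on $\mathbb R$.*

Assumption (A2) holds for univariate regression with a bounded second derivative and a regular design; see Section 3. Assumptions (A1) and (A3) hold for the normal, Student, beta and chi-square examples of Gu et al. (2021).

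A kernel is a function $K$ with $\int K=1$ and $\|K\|_*=\int(1+|x|)|K(x)|dx<\infty$. Put $G_h=K_h*G$ and $G_0=G$, and let $d_F(h)$ be the $(1-\alpha)$ quantile of $\|G_h\|$. To estimate it, set

$$\hat f(z)=\frac{\hat F_n(z+n^{-1/4})-\hat F_n(z-n^{-1/4})}{2n^{-1/4}},\qquad \hat G(z)=\frac1{\sqrt n}\sum_{i=1}^nN_i\{I(\hat Z_i\le z)-\hat F_n(z)+\hat f(z)\hat Z_i\}, \tag{3}$$

where the $N_i$ are independent standard normal variables. The conditional covariance of $\hat G$ has the form proposed by Gu et al. (2021). Let $\hat d(h)$ be the conditional $(1-\alpha)$ quantile of $\|K_h*\hat G\|$, and $\hat d(0)$ that of $\|\hat G\|$.

**Lemma 1.** *Assume (A1) and (A2), and let $r_n=n^{-1/6-\nu/4}$. On a suitable probability space, with probability $1-O(r_n)$,*

$$\|\sqrt n(\hat F_n-F)-G\|+\|\hat f-f\|+\sup_{h\ge0}|\hat d(h)-d_F(h)|=O(r_n).$$

*The constants are uniform over $\mathcal M\times\mathcal F$.*

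Let $\mathcal R(x)$ and $\mathcal R(-x)$, $x\ge0$, be independent three-dimensional Bessel processes started at zero. Define

$$\Gamma(K)=\inf_{x\in\mathbb R}(K*\mathcal R)(x),\qquad \kappa(K)=\mathrm E\,\Gamma(K).$$

Let $D_F$ be the cdf of $\|G\|$, let $\tau$ be the maximizer of $|G|$, and put

$$a_F=\lim_{\epsilon\downarrow0}\mathrm E\{\sqrt{f(\tau)}\mid d_F<\|G\|\le d_F+\epsilon\}.$$

**Lemma 2.** *Under (A1) and (A3), $\tau$ is almost surely unique, and $a_F$ and $D_F'(d_F)$ exist and are positive. For every kernel $K$ and $x\in\mathbb R$, as $h\to0$,*

$$\mathbb P\{\|G_h\|\le d_F-x\sqrt h\}=1-\alpha+D_F'(d_F)\{\kappa(K)a_F-x\}\sqrt h+o(\sqrt h). \tag{4}$$

*Consequently $d_F(h)=d_F-\{\kappa(K)a_F+o(1)\}\sqrt h$.*

The two lemmas compare smooth and nonsmooth SCBs of the same width.

**Theorem 1.** *Fix $(m,F)$ satisfying (A1)–(A3). Suppose that $h\to0$, $h\ge n^{-1/3}/\log n$ and $\sqrt n\|K_h*F-F\|=o(\sqrt h)$. Then*

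$$\begin{aligned}\mathbb P\{\sqrt n\|\hat F_n-F\|\le\hat d(0)\}&=1-\alpha+o(\sqrt h),\\ \mathbb P\{\sqrt n\|\hat F_h-F\|\le\hat d(0)\}&=1-\alpha+\kappa(K)a_FD_F'(d_F)\sqrt h+o(\sqrt h).\end{aligned}$$

*If $K$ is a probability density, then $\kappa(K)>0$.*

**Remark 1.** For a symmetric density $K$ with finite variance, the bias condition holds when $h=o(n^{-1/3})$. The theorem therefore gives a mechanism for the effect seen by Gu et al. (2021). It does not cover their exact procedure, which uses a larger bandwidth and no sample splitting.

We now turn to the best possible width. Let $E_t(f)$ be the uniform distance from $f$ to the bounded functions whose Fourier transform is supported in $[-t,t]$. Define

$$\mathcal F(v,R)=\Big\{F\in\mathcal F:\ \sup_{t\ge1}v(t)E_t(f)\le R\Big\}.$$

We consider two families of weights, each with a bandwidth $h_n$:

$$v(t)=\exp(\gamma t^q),\quad \gamma,q>0,\qquad h_n=(2\gamma/\log n)^{1/q}; \tag{5}$$

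$$v(t)=t^\beta,\quad\beta\ge1,\qquad h_n=\{n(\log n)^{120}\}^{-1/(2\beta+1)}. \tag{6}$$

By the theorems of Jackson and Bernstein (Timan, 1963), (6) gives the Hölder–Zygmund classes, and $\beta=1$ with $R$ large gives all of $\mathcal F$. The weight (5) with $q=1$ covers densities that are bounded and analytic in $|\mathrm{Im}\,z|<\gamma$. With $q<1$ it gives Gevrey classes.

Since $d_F$ depends on $F$, the problem is local. For a fixed $F_0$ let

$$\mathcal U_n=\{F\in\mathcal F(v,R):\ \Delta(F,F_0)\le n^{-1/3}(\log n)^{-50}\},$$

where $\Delta(F,F_0)=\|F-F_0\|+\int|z|\,|F(z)-F_0(z)|dz$. Let $w_n$ be the infimum of all $w$ for which some estimator $\tilde F$ satisfies

$$\inf_{m\in\mathcal M,\,F\in\mathcal U_n}\mathbb P\{\sqrt n\|\tilde F-F\|\le w\}\ge1-\alpha .$$

The estimator may depend on $F_0$, $v$, $R$ and $\mathcal M$. Thus $2w_n/\sqrt n$ is the least maximal width of an SCB valid on $\mathcal M\times\mathcal U_n$.

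Call $K$ *flat-top* if it is an even Schwartz function whose Fourier transform $K^{\rm ft}(t)=\int e^{itx}K(x)dx$ equals one on $[-1,1]$. For $0<\eta\le1/2$, let $\mathcal K_\eta$ consist of the flat-top kernels with $0\le K^{\rm ft}\le1$ and $K^{\rm ft}=0$ outside $[-1-\eta,1+\eta]$. Put

$$\kappa^*=\sup\{\kappa(K):K\text{ flat-top}\}.$$

**Theorem 2.** *One has $0<\kappa^*<\infty$, and $\kappa(K)\ge\kappa^*/(1+\eta)$ for every $K\in\mathcal K_\eta$. Assume (A2). Let $F_0\in\mathcal F(v,R)$ satisfy (A3), with Lipschitz constant and $\rho$th absolute moment less than $L$, and with $\sup_{t\ge1}v(t)E_t(f_0)<R$.*

*(i) For the weight (5) with $0<q\le1$,*

$$w_n=d_{F_0}-\{\kappa^*a_{F_0}+o(1)\}\left(\frac{2\gamma}{\log n}\right)^{1/(2q)}.$$

*(ii) For the weight (6), $w_n=d_{F_0}-n^{-1/(4\beta+2)+o(1)}$.*

The proof shows that the lower bounds also apply to SCBs of random width, if the width exceeds its stated bound with probability $o(\sqrt{h_n})$.

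It remains to attain these widths without knowing $v$. Fix $K\in\mathcal K_\eta$, and put $\bar K(x)=I(x\ge0)-\int_{-\infty}^xK$ and $c_K=\int\bar K^2$. For an integer $j\ge1$ let $\ell=\sqrt j$, $h=h_{(j)}=e^{-\ell}$ and $\hat b_h=\sqrt n(\hat F_h-\hat F_n)$. Define

$$S_j=\max\left\{\ell^{-3}\sup_z\frac{|\hat b_h(z)|}{\sqrt{h\{\hat f(z)+\ell^{-10}\}}},\ \ \ell^{100}\left[\frac1h\int_{-\ell}^{\ell}\hat b_h^2-c_K\{\hat F_n(\ell)-\hat F_n(-\ell)\}\right]\right\}. \tag{7}$$

The first entry detects a large bias anywhere. The second detects a small bias that occurs in many places.

Let $j_0=\lceil\log\log\log n\rceil$, and let $j_1$ be the largest $j$ with $h_{(j)}\ge n^{-1/3}(\log n)^{-40}$. Set

$$\hat\jmath=1+\Big\lceil\max\Big\{j_0,\ \max_{j_0\le j\le j_1}j\min(S_j,1)\Big\}\Big\rceil,\qquad \hat h=h_{(\hat\jmath)},\qquad \hat w=\hat d(\hat h)+\hat\jmath^{\,-1/8}\hat h^{1/2}. \tag{8}$$

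The proposed smooth SCB is

$$\big[\hat F_{\hat h}(z)\pm\hat w/\sqrt n\big]\cap[0,1],\qquad z\in\mathbb R. \tag{9}$$

**Theorem 3.** *Assume (A2) and let $K\in\mathcal K_\eta$.*

*(i) There is $n_0$ such that, for all $n\ge n_0$, $m\in\mathcal M$ and $F\in\mathcal F$, the SCB (9) covers $F$ with probability at least $1-\alpha$.*

*(ii) Let $v$ be any weight in (5) or (6), and let $F_0\in\mathcal F(v,R)$ satisfy (A3). Uniformly over $\mathcal M\times\mathcal U_n$, with probability $1-o(\sqrt{h_n})$,*

$$\hat w\le d_{F_0}-\left\{\frac{\kappa^*a_{F_0}}{1+\eta}-o(1)\right\}\sqrt{h_n}.$$

**Remark 2.** At every $F$ satisfying (A1) and (A3), the SCB (9) is narrower than the usual band of half-width $\hat d(0)/\sqrt n$, with probability tending to one. The relative saving is at least of order $(\log n)^{-1/4}$ for normal errors and $(\log n)^{-1/2}$ for Student errors with more than four degrees of freedom. In general it is at least $n^{-1/6-o(1)}$.

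**Remark 3.** Valid confidence intervals for a density cannot adapt to its smoothness (Low, 1997). Adaptation is possible here because a small bias matters only near the random point $\tau$. A bias that escapes the statistics (7) is negligible except on a small set, which $\tau$ is unlikely to approach.

## 3. Implementation

The SCB (9) requires neither $\kappa^*$ nor $a_F$. It is computed as follows.

(i) Choose a regression estimator. For example, let the covariate have a density bounded away from zero and infinity on a compact interval, and let $\mathcal M=\{m:\|m''\|\le L\}$. Fit a least squares line on each of $\lceil n^{1/5}\rceil$ equal subintervals. Outside a design event of probability $O(n^{-1})$, the empirical and population norms are equivalent on the fitted space. The conditional fourth moment of $\|\hat m-m\|_{L^2(X)}$ is then $O(n^{-8/5})$, and Markov's inequality gives (A2) with $\nu=1/60$.

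(ii) Obtain $K^{\rm ft}$ by convolving the indicator of $[-1-\eta/2,1+\eta/2]$ with a smooth even density supported in $[-\eta/2,\eta/2]$.

(iii) Compute the $O(\log^2n)$ statistics (7) and the bandwidth (8).

(iv) Simulate $\hat G$ from (3) and smooth each copy with $K_{\hat h}$. Take the $(1-\alpha)$ quantile of the maximal absolute values. Smoothing the simulated process is what converts the extra coverage in Theorem 1 into a smaller width.

## 4. Concluding remarks

We have found the exact second-order term in the local minimax width over analytic and Gevrey classes, and its exponent over Hölder classes. One band adapts to all these classes while remaining valid under the Lipschitz condition alone.

Several questions remain. We have not found the minimax constant for Hölder classes or for $q>1$, nor a closed form for $\kappa^*$. The optimality concerns maximal width, so it does not rule out bands that are narrower in the tails. Finally, the logarithmic powers in (7) were chosen to keep the proofs short, and they make $n_0$ extremely large. The results are asymptotic, and a version for moderate samples would need separate tuning and numerical study.

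## Appendix

Throughout, $\ell=\log(1/h)$ and $h$ is small. The positive constants $c,C$ may change from line to line. They are uniform over $\mathcal M\times\mathcal F$, except that they may depend on a distribution or smoothness class that has been fixed. The spectrum of a function is the support of its Fourier transform.

We use standard Gaussian concentration and entropy bounds. We also use Anderson's inequality: shifting a centered Gaussian process, or increasing its covariance, cannot increase the probability of a symmetric convex set.

### A.1. Preliminaries

Let $\mathbb W$ be the isonormal Gaussian process on $L^2(F)$. Then

$$G(z)=\mathbb W(\psi_z)=B(F(z))+f(z)\xi,\qquad \xi=\int_0^1F^{-1}dB=-\int B(F(z))dz,$$

where $B$ is a Brownian bridge. Assumption (A1) gives

$$f(z)^2\le2L\min\{F(z),1-F(z)\}\le C(1+|z|)^{-4}. \tag{A.1}$$

Let $\mathcal E_h$ be the event that $|\xi|\le\ell$ and $|B(u)-B(u')|\le C\sqrt\ell\,(|u-u'|^{1/2}+h)$ for all $u,u'$. For large $C$, a union bound on a grid of mesh $h^2$ gives $\mathbb P(\mathcal E_h^c)\le h^2$. On $\mathcal E_h$,

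$$|G_h(z)-G(z)|\le C\sqrt{\ell hf(z)}+C\ell h\quad\text{for all }z,\qquad \sup_{|z|>\ell/2}|G(z)|\le C/\ell. \tag{A.2}$$

Write $W_2(F_1,F)=\|F_1^{-1}-F^{-1}\|_{L^2[0,1]}$. Since $(x-y)^2\le4\int_x^y|z|dz$ for $x\le y$,

$$W_2^2(F_1,F)\le4\int|z|\,|F_1(z)-F(z)|dz. \tag{A.3}$$

**Lemma A.1.** *Under (A1), the following hold uniformly in $h\ge0$.*

*(a) For $0\le x\le1$,*
$$\mathbb P\{\|G_h\|\le d_F(h)+x\}\ge1-\alpha+cx,\qquad \mathbb P\{\|G_h\|\le d_F(h)-x\}\le1-\alpha-cx .$$

*(b) Let $F_1$ be a cdf and $f_1$ a bounded function with $\|F_1-F\|^{1/2}+\|f_1-f\|+W_2(F_1,F)\le x$, where $n^{-1}\le x\le n^{-1/7}$. Put $G^{(1)}=B\circ F_1+f_1\int F_1^{-1}dB$. Then the $(1-\alpha)$ quantile of $\|K_h*G^{(1)}\|$ is $d_F(h)+O(x\log n)$.*

**Proof.** Gaussian measures are log-concave, so the logarithm of the cdf of $\|G_h\|$ is concave. Since $\mathrm E\|G_h\|\le C$, this cdf rises from $1-\alpha$ to at least $1-\alpha/2$ between $d_F(h)$ and $d_F(h)+C'$, for some $C'\ge1$. Comparing slopes gives (a).

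For (b), the variance of $\int(F_1^{-1}-F^{-1})dB$ is at most $x^2$. With the modulus of continuity of $B$, this gives $\|G^{(1)}-G\|\le Cx\log n$ outside an event of probability $C/n$. Now apply (a). □

For $F,F_0\in\mathcal F$ the Lipschitz condition gives $\|f-f_0\|\le C\|F-F_0\|^{1/2}$. Hence

$$\sup_{F\in\mathcal U_n}\sup_{h\ge0}|d_F(h)-d_{F_0}(h)|=O\{n^{-1/6}(\log n)^{-24}\}. \tag{A.4}$$

The next two lemmas concern a point $z_*$ with $f_*=f(z_*)>0$. Put $w=c_1f_*$ and $I'=[z_*-w,z_*+w]$. The constant $c_1$ is small, so that $f_*/2\le f\le2f_*$ on $[z_*-3w,z_*+3w]$.

**Lemma A.2.** *Under (A1):*

*(a) $G=\zeta k+G^\circ$, where $k$ is smooth, compactly supported in $\{f>0\}$ and equal to one on $I'$, and $\zeta\sim N(0,s^2)$ is independent of $G^\circ$, with $cf_*\le s\le Cf_*$.*

*(b) Let $W$ be a Brownian motion. The law of the increments of $G$ on $I'$ has a density with respect to that of the increments of $W\circ F$. Its $L^2$ norm is at most $C$.*

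**Proof.** If $k$ is smooth, compactly supported in $\{f>0\}$ and $\int k=0$, then

$$\mathrm{cov}\{G(z),\mathbb W(k'/f)\}=\int\psi_zk'=k(z). \tag{A.5}$$

Take $k=k_0\{(\cdot-z_*)/w\}$, where $k_0$ is fixed, equals one on $[-1,1]$, vanishes outside $[-3,3]$ and has integral zero. Then $s^{-2}=\int k'^2/f$ is of order $f_*^{-2}$. The choice $\zeta=s^2\mathbb W(k'/f)$ gives (a).

For $\varphi\in L^2(F)$ supported in $I'$, one has $\int\varphi\,dG=\mathbb W(\varphi+N\varphi)$, where $(N\varphi)(y)=-\int\varphi f+y\int\varphi f'$. The operator $N$ has rank at most two and norm at most $C\sqrt{c_1}$. For small $c_1$, the covariance operator therefore has at most four eigenvalues different from one, all in $[1/2,3/2]$. This gives (b). □

Let $I\subset[z_*-w/2,z_*+w/2]$ be a nondegenerate closed interval, and let $\tau_I$ maximize $G$ on $I$. Define

$$\Gamma_h=h^{-1/2}\left(\max_IG-\max_{z\in I}\Big[G(z)+\int_{|hx|\le w/2}K(x)\{G(z-hx)-G(z)\}dx\Big]\right).$$

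This variable depends only on the increments of $G$ on $I'$, and

$$\Big|\max_IG-\max_IG_h-\sqrt h\,\Gamma_h\Big|\le C\|G\|h/f_*. \tag{A.6}$$

**Lemma A.3.** *Under (A1), $\mathrm E\Gamma_h^4\le C$. As $h\to0$, $\Gamma_h$ converges stably in law to $\sqrt{f(\tau_I)}\,\Gamma(K)$, with $\Gamma(K)$ independent of $G$. Moreover, $\kappa$ is finite, continuous in $\|\cdot\|_*$, and positive on probability densities.*

**Proof.** By Lemma A.2(b), it suffices to treat $W\circ F$ and to bound eighth moments. We use two known facts. Given the location $u_0$ of the maximum of $W$ on $F(I)$, the two sides of $W(u_0)-W$ are independent Brownian meanders (Denisov, 1984). A meander of length $\lambda$ has the law of $(b^2+W_2^2+W_3^2)^{1/2}$, where $b$ is a Brownian bridge of length $\lambda$, $W_2,W_3$ are Brownian motions, and all three are independent (Yor, 1992, Chapter 3). The increments of $W$ outside $F(I)$ are independent of those inside.

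Put $\delta=hf_*$ and $u_j=u_0+j\delta$. Retain $j=0$ and those $j$ for which $u_j$ lies in $F(I)$ at distance at least $\delta$ from its ends. Let

$$H_j=\frac{W(u_0)-W(u_j)}{\sqrt\delta},\qquad \Theta_j=\sup_x\frac{|W(u_j+\delta x)-W(u_j)|}{\sqrt\delta(1+|x|)}.$$

Condition on $u_0$, and let $\lambda$ be the length of the side containing $u_j$. The representation of the meander bounds every moment of $\Theta_j$ uniformly. Bounding the density of $(b,W_2,W_3)$ also gives

$$\mathrm EH_j^{-11/4}\le C|j|^{-11/8}(1-|j|\delta/\lambda)^{-1/2},\qquad j\ne0 .$$

Every $z\in I$ has $|F(z)-u_j|\le3\delta$ for some retained $j$. The bracket in the definition of $\Gamma_h$ then equals $W(u_0)+\sqrt\delta\{-H_j+O(\Theta_j)\}$. It can be maximal only if $H_j\le C(\Theta_0+\Theta_j)$; call such $j$ active. Thus $|\Gamma_h|\le C\max_{j\text{ active}}(\Theta_0+\Theta_j)$. By Hölder's inequality,

$$\mathrm E\{(1+\Theta_0+\Theta_j)^8I(j\text{ active})\}\le C\,\mathrm E\{(1+\Theta_0+\Theta_j)^{21/2}H_j^{-5/2}\}\le C|j|^{-5/4}(1-|j|\delta/\lambda)^{-1/2}.$$

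The sum over $|j|>M$ is at most $CM^{-1/4}$. This proves the moment bound. It also shows that the maximum may be restricted to $|z-\tau_I|\le CMh$, except on an event of probability $CM^{-1/4}$.

By the same representation, $h^{-1/2}\{W(u_0)-W(F(\tau_I+hx))\}$ converges in law, locally uniformly in $x$, to $\sqrt{f(\tau_I)}\,\mathcal R(x)$. The convergence is stable, with $\mathcal R$ independent of $W$. Indeed, each driving Brownian motion is independent, on a shrinking initial interval, of its later increments. The part $|x|>M'$ of the kernel contributes at most $C_M\Theta_0\int_{|x|>M'}(1+|x|)|K|$. Letting $h\to0$, $M'\to\infty$ and $M\to\infty$ in this order proves the convergence.

The same estimates hold for $\mathcal R$ itself, with $\lambda=\infty$. They show that $\Gamma(K)$ is integrable and that its infimum is attained. On sets bounded in $\|\cdot\|_*$ they also give

$$|\Gamma(K)-\Gamma(\tilde K)|\le C\|K-\tilde K\|_*\max_{j\text{ active}}\Theta_j .$$

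Finally, if $K$ is a density, then $K*\mathcal R>0$ everywhere, so $\Gamma(K)>0$. □

### A.2. Proof of Lemma 1

All bounds below hold outside events of total probability $O(r_n)$. Put $\delta_n=n^{-1/3-\nu}$ and $e_i=\hat m(X_i)-m(X_i)$. Let $F_n$ and $F_n^\circ$ be the EDFs of the $Z_i$ and of the $Z_i-e_i$. Let $\mu$ be the average over $i$ of the conditional mean of $e_i$ given the other half. Then $|\mu|\le\delta_n$.

Given the other half, the variables $I(Z_i\le z+e_i)-I(Z_i\le z)$ in one half are i.i.d. Their mean is $f(z)\mathrm Ee_i+O(\delta_n^2)$ and their variance is $O(\delta_n)$. Apply Bernstein's inequality at the $k/n$ quantiles of the two laws involved, and use monotonicity between them. This gives

$$\sqrt n\|F_n^\circ-F_n-\mu f\|\le C(\sqrt n\,\delta_n^2+\sqrt{\delta_n}\log n)\le Cr_n .$$

The same argument bounds the oscillation of $\sqrt n(F_n-F)$ on intervals of length $C\delta_n$ by $Cr_n$.

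The inequalities of Chebyshev and Markov give $|\bar Z|\le\delta_n$, $\sqrt n|\bar e-\mu|\le n^{-1/5}$ and $n^{-1}\sum e_i^2\le n^{-2/5}$. Since $\hat F_n(z)=F_n^\circ(z+\bar Z-\bar e)$,

$$\sqrt n\|\hat F_n-F_n-f\bar Z\|\le Cr_n .$$

By Komlós et al. (1975), $B$ can be chosen so that $\|\sqrt n(F_n-F)-B\circ F\|\le Cn^{-1/2}\log n$ with probability $1-O(n^{-1})$. Now

$$\xi-\sqrt n\bar Z=\int\{\sqrt n(F_n-F)-B\circ F\}dz .$$

The part $|z|\le n^{3/10}$ is $O(n^{-1/5}\log n)$. The remainder has $L^2$ norm at most $2\int_{|z|>n^{3/10}}\{F(1-F)\}^{1/2}dz=O(n^{-3/10})$. It therefore exceeds $n^{-1/5}$ with probability $O(n^{-1/5})$. This proves the first bound of the lemma.

It follows that $\|\hat F_n-F\|\le Cn^{-1/2}\log n$ and $\|\hat f-f\|\le Cn^{-1/4}\log n$. Since $\rho>4$, the variable $\int|z||F_n-F|dz$ has $L^2$ norm $O(n^{-1/2})$. By (A.3) and the bounds on the $e_i$, we get $W_2(\hat F_n,F)\le Cn^{-1/5}$. Given the data, $\hat G$ has the law of $G^{(1)}$ with $(F_1,f_1)=(\hat F_n,\hat f)$. Lemma A.1(b) completes the proof. □

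### A.3. Proofs of Lemma 2 and Theorem 1

Write $d=d_F$. By (A3), $f$ is positive on the interval $\{0<F<1\}$, and $G$ vanishes outside it. Step left and right from a fixed point to divide this interval into closed intervals $I_i$, each with an endpoint $z_i$ and length $c_1f_i/2$, where $f_i=f(z_i)$. The $F$-measure of $I_i$ is at least $cf_i^2$, so $\sum f_i^2<\infty$.

Apply Lemmas A.2 and A.3 at $z_i$, adding the subscript $i$. Given $G_i^\circ$, the maximum $V_i=\max_{I_i}G$ has a normal density $\phi_i$, with mean $\max_{I_i}G_i^\circ$ and variance $s_i^2$. Let $\bar\phi_i=\sup_{|y-d|\le d/4}\phi_i(y)$ and $p_i=F(z_i)\{1-F(z_i)\}$. By (A.1), $s_i^2\le Cp_i$ and $\mathbb P(\max_{I_i}G_i^\circ>d/2)\le Ce^{-c/p_i}$. Hence $\mathrm E\bar\phi_i^2\le Cf_i^{-2}e^{-c/p_i}$, and (A3) gives

$$\sum_if_i^{-2}(\mathrm E\bar\phi_i^2)^{1/2}\le C\sum_if_i^2<\infty. \tag{A.7}$$

**Step 1: There are no ties.** For $y>0$ put $G_i^y=G+(y-V_i)k_i$. This is a function of $G_i^\circ$, and it equals $G$ when $V_i=y$. We claim that, for fixed $y$, almost surely either $\|G_i^y\|>y$, or $|G_i^y|$ attains the value $y$ only at $\tau_{I_i}$, an interior point of $I_i$.

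Within $I_i'$ this follows from Lemma A.2(b). Brownian motion has a unique, interior maximizer on a given interval, and its range has no atoms.

Next let $J\subset\{f>0\}\setminus I_i'$ be a closed rational interval. Apply (A.5) to a function that equals one on $J$ and vanishes on $I_i'$. On $J$, this writes $G_i^y$ as a nondegenerate normal variable plus an independent process. So $\max_J(\pm G_i^y)\ne y$ almost surely. The claim follows, and so does the uniqueness of $\tau$.

**Step 2: Only levels near $d$ contribute.** Put

$$\Xi_h=I\{\|G_h\|\le d-x\sqrt h\}-I\{\|G\|\le d\}.$$

Suppose that $\mathcal E_h$ occurs, $\Xi_h\ne0$ and $|\|G\|-d|>M\sqrt h$. After a possible change of sign of $G$, there is an $i$ such that $d$ lies between $V_i$ and $\max_{I_i}G_h+x\sqrt h$, and $M\sqrt h<|V_i-d|\le d/4$. If $\|G\|>d$, take the interval where $|G|$ is maximal. Otherwise take the one where $|G_h|$ is maximal.

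By (A.6), $|V_i-d|\le\sqrt h\,\Gamma_i'$, where $\Gamma_i'=|\Gamma_{i,h}|+C/f_i$ is a function of $G_i^\circ$. By Lemma A.3 and (A.7), the event under consideration has probability at most

$$4\sqrt h\sum_i\mathrm E\{\bar\phi_i\Gamma_i'I(\Gamma_i'>M)\}\le C\sqrt h/M .$$

**Step 3: The limit.** Split according to the interval and sign of the maximum, and condition on $G_i^\circ$. With $y=d+t\sqrt h$,

$$h^{-1/2}\mathrm E\big[\Xi_hI\{|\|G\|-d|\le M\sqrt h\}\big]=2\sum_i\mathrm E\int_{-M}^M\Xi_h(G_i^y)\,I(\|G_i^y\|=y)\,\phi_i(y)\,dt .$$

The $i$th integral is bounded by $2M\bar\phi_i$, so (A.7) allows termwise limits. If $\|G_i^d\|>d$, the integrand vanishes for small $h$. Otherwise, Step 1 and (A.6) give, for small $h$ and uniformly in $|t|\le M$,

$$\|G_i^y\|=y,\qquad \|K_h*G_i^y\|=y-\sqrt h\,\Gamma_{i,h}+o(\sqrt h).$$

Up to $o(1)$, the integral is then $\phi_i(d)$ times the truncation of $\Gamma_{i,h}-x$ to $[-M,M]$. Apply Lemma A.3, and then let $M\to\infty$ using Step 2:

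$$h^{-1/2}\mathrm E\,\Xi_h\to2\sum_i\mathrm E\Big[\phi_i(d)I(\|G_i^d\|=d)\{\kappa(K)\sqrt{f(\tau_{I_i})}-x\}\Big].$$

The same conditioning without smoothing shows that $D_F'(d)=2\sum_i\mathrm E\{\phi_i(d)I(\|G_i^d\|=d)\}$. It also shows that inserting $\sqrt{f(\tau_{I_i})}$ in this sum gives $a_FD_F'(d)$. Both are positive by Lemma A.1(a). This proves (4), and the quantile expansion follows by monotonicity in $x$.

For Theorem 1, Lemma 1 allows us to replace $\sqrt n\|\hat F_n-F\|$, $\sqrt n\|\hat F_h-F\|$ and $\hat d(0)$ by $\|G\|$, $\|G_h\|$ and $d$. The errors and the exceptional probability are all $o(\sqrt h)$. Now use Lemmas 2 and A.3. □

### A.4. Proof of Theorem 2

Write $d_0=d_{F_0}$ and $a_0=a_{F_0}$.

**Step 1: Upper bound.** Let $K$ be flat-top. Then $F-K_h*F=\bar K(\cdot/h)*f$, and the Fourier transform of $\bar K$ vanishes on $[-1,1]$. Thus $b_h=\sqrt n(K_h*F-F)$ satisfies

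$$\|b_h\|\le C\sqrt n\,hE_{1/h}(f). \tag{A.8}$$

At $h=h_n$ this is $o(\sqrt{h_n})$, uniformly over $\mathcal F(v,R)$. Lemmas 1, 2 and A.1(a), together with (A.4), give

$$w_n\le d_0-\{\kappa(K)a_0-o(1)\}\sqrt{h_n}. \tag{A.9}$$

Some flat-top kernel has $\kappa>0$. To see this, let $\phi$ be the standard normal density and put $\tilde K=\phi+K_M-K_M*\phi$. Its Fourier transform equals one on $[-1/M,1/M]$, and $\|\tilde K-\phi\|_*=O(1/M)$. By Lemma A.3, $\kappa(\tilde K)>0$ for large $M$. The rescaled kernel $\tilde K_{1/M}$ is flat-top and has $\kappa=M^{-1/2}\kappa(\tilde K)$. Hence $\kappa^*>0$.

**Step 2: A submodel.** Fix $K\in\mathcal K_\eta$ and $\epsilon\in(0,1/2)$. Put

$$h=\frac{(1+\eta)^2h_n}{1-\epsilon}\quad\text{in case (i)},\qquad h=n^{-1/(2\beta+1+7\epsilon)}\quad\text{in case (ii)}.$$

Let $T=1/h$. In both cases $T\to\infty$ and $T^{3+7\epsilon}\le n$ for large $n$. Consider the following finite list of functions of $y$:

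- $I(y\le0)$ and $T\sin(y/T)$;
- the indicators of the unit intervals with integer endpoints in $[-\lceil\ell\rceil,\lceil\ell\rceil]$;
- the Haar functions, with values $\pm1$, on all dyadic subintervals of these intervals of length at least $T^{-2}$.

Multiply each by $T^{(1+\epsilon)/2}$, convolve it with $K_{h/(1+\eta)}$, and subtract its $F_0$-mean. Call the resulting vector of functions $e=(e_i)$. It has $O(\ell T^2)$ entries, each with spectrum in $[-T',T']$, where $T'=(1+\eta)^2T$. There are $O(\ell)$ dyadic levels, so

$$\sum_i|e_i(y)|\le CT^{(1+\epsilon)/2}\{\ell+\min(|y|,T)\}. \tag{A.10}$$

For $|\theta|_\infty\le2\ell$ put $g=n^{-1/2}\theta^\top e$, and let $\epsilon_n=T^{1/2+\epsilon}/\sqrt n$. Then $|g(y)|\le\epsilon_n(1+|y|)$ and $\|g\|+\|g'\|\le CT\epsilon_n\to0$. By (A.1), also $\|gf_0\|\le C\epsilon_n$.

Fix $m_0\in\mathcal M$, and let $U_i=Y_i-m_0(X_i)$ have density $f_0(1+g)$, independently of $X_i$. Its mean $\mu$ is $O(\epsilon_n)$. This is model (1) with $m=m_0+\mu$ and with error cdf $F_\theta$, the cdf of $U_i-\mu$.

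We check that $F_\theta\in\mathcal U_n$ for large $n$. The bounds above give $F_\theta\in\mathcal F$ and $\Delta(F_\theta,F_0)\le C\epsilon_n\le Cn^{-1/3-c}$. Since $E_t$ is subadditive and translation invariant, it remains to show that $\sup_tv(t)E_t(gf_0)\to0$. Note that

$$E_t(gf_0)\le\|gf_0\|\quad\text{for all }t,\qquad E_t(gf_0)\le\|g\|E_{t-T'}(f_0)\quad\text{for }t\ge T'+1 .$$

In case (i), $v(t)\le v(T')v(t-T')$ because $q\le1$. The supremum is then at most $C\|g\|v(T')=C\|g\|n^{(1-\epsilon)^q/2}\to0$. In case (ii), splitting at $t=2T'$ bounds it by $C(\epsilon_nT^\beta+\|g\|)\to0$.

From now on $G$, $\psi_z$, the inner product and the norm $\|\cdot\|_0$ refer to $L^2(F_0)$. A Taylor expansion gives, uniformly in $z$ and $\theta$,

$$\sqrt n\{F_\theta(z)-F_0(z)\}=\langle\theta^\top e,\psi_z\rangle+O(\sqrt n\,\epsilon_n^2),\qquad \sqrt n\,\epsilon_n^2=o(\sqrt h). \tag{A.11}$$

**Step 3: The posterior is nearly Gaussian.** Give $\theta$ the prior density proportional to $\chi^2(\theta)e^{-|\theta|^2/2}$, where $\chi(\theta)=\min\{1,(2-|\theta|_\infty/\ell)_+\}$. Let $\Pi$ be the posterior. Put $A=\int ee^\top dF_0$, and let $\Pi^*$ be the normal law with covariance $(I+A)^{-1}$ and mean $(I+A)^{-1}n^{-1/2}\sum_ie(U_i)$. Then

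$$\nabla\log\frac{d\Pi}{d\Pi^*}=\frac{2\nabla\chi}\chi-\frac1{\sqrt n}\sum_{i=1}^n\left\{\frac{eg}{1+g}(U_i)-\int eg\,dF_0\right\}.$$

Given $\theta$, the summands are independent and centered.

The logarithmic Sobolev inequality of Gross (1975) applies to any normal law $\Pi^*$ with covariance at most $I$. It states that $\mathrm{KL}(\Pi,\Pi^*)\le\frac12\int|\nabla\log(d\Pi/d\Pi^*)|^2d\Pi$. Average over the data. Using (A.10) and the finite fourth moment of $F_0$,

$$\mathrm E\,\mathrm{KL}(\Pi,\Pi^*)\le C\ell T^2e^{-\ell^2/2}+\frac Cn\int|e|^4dF_0\le CT^{-2}+\frac{CT^{2+3\epsilon}}n=o(h).$$

By Pinsker's inequality, the expected total variation distance is $o(\sqrt h)$.

Let $\mathbb X(z)=\langle\vartheta^\top e,\psi_z\rangle$ with $\vartheta\sim N\{0,(I+A)^{-1}\}$. By (A.11) and Anderson's inequality, every estimator $\tilde F$ satisfies

$$\inf_{\mathcal M\times\mathcal U_n}\mathbb P\{\sqrt n\|\tilde F-F\|\le w\}\le\mathbb P\{\|\mathbb X\|\le w+o(\sqrt h)\}+o(\sqrt h). \tag{A.12}$$

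**Step 4: Comparison of $\mathbb X$ with $G_h$.** Let $\varphi=\sum_za_z\psi_z$ be a finite combination with $|z|\le\ell$. Direct minimization gives

$$\mathrm{var}\sum_za_z\mathbb X(z)=\|\varphi\|_0^2-\min_\theta\{\|\varphi-\theta^\top e\|_0^2+|\theta|^2\}. \tag{A.13}$$

Call a quadratic form in $(a_z)$ *negligible* if it equals $\|\sum a_zx_z\|^2$ for Hilbert space vectors with $\|x_z\|^2\le h^{1+c}$ and $\|x_z-x_{z'}\|^2\le h^{-C}|z-z'|$. A centered Gaussian process with such a covariance is $o(\sqrt h)$ uniformly on $[-\ell,\ell]$, with probability at least $1-h$. The increment condition is immediate for every form used below.

Let $P$, $P'$, $P_2$ and $P_4$ denote convolution in $y$ with $K_h$, $K_{h/(1+\eta)}$, $K_{2h}$ and $K_{4h}$. These operators preserve affine functions.

Expand $I(y\le z)-I(y\le0)$ in the unit indicators and Haar functions of Step 2. There are $O(\ell)$ nonzero coefficients, each at most one in absolute value, and the Lebesgue $L^2$ error is $O(h)$. Also $|y-T\sin(y/T)|\le hy^2$. This produces vectors $\theta(z)$ with $|\theta(z)|^2\le C\ell h^{1+\epsilon}$ such that, up to an additive constant,

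$$P'\psi_z-\theta(z)^\top e=\varrho_z,\qquad\|\varrho_z\|_0\le Ch .$$

Insert $\theta=\sum a_z\theta(z)$ in (A.13). The constant may be ignored because $\varphi-\theta^\top e$ is centered. Using $(x+y)^2\le x^2+\sqrt h\,x^2+2y^2/\sqrt h$, we get

$$\mathrm{var}\sum_za_z\mathbb X(z)\ge\|\varphi\|_0^2-\|(I-P')\varphi\|_0^2-(\text{a negligible form}). \tag{A.14}$$

Put $\varphi_1=(I-P_4)\varphi$ and $u=(I-P)\varphi$; both decrease rapidly. Since $PP_4=P'P_4=P_2P_4=P_4$,

$$\begin{aligned}\|\varphi\|_0^2&-\|(I-P')\varphi\|_0^2-\|P\varphi\|_0^2=2\langle P_2\varphi,u\rangle\\&+\Big[2\langle(P-P_2)\varphi_1,(I-P)\varphi_1\rangle+\|(I-P)\varphi_1\|_0^2-\|(I-P')\varphi_1\|_0^2\Big].\end{aligned}$$

Let $\|\cdot\|_2$ be the Lebesgue norm. The function $\sqrt{f_0}$ is Hölder of order $1/2$. Its commutator with each convolution therefore has operator norm $O(\sqrt h)$. Up to $O(\sqrt h\|\varphi_1\|_2^2)$, the bracket is thus the quadratic form, evaluated at $\sqrt{f_0}\,\varphi_1$, of

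$$2(P-P_2)(I-P)+(I-P)^2-(I-P')^2 .$$

This operator is nonnegative, since the Fourier multipliers satisfy $0\le P_2\le P\le P'\le1$. The error is bounded by a negligible form because $\|(I-P_4)\psi_z\|_2^2\le Ch$.

Next, $(K_{8h}*f_0)P_2\varphi$ has spectrum in $[-15T/16,15T/16]$, while the Fourier transform of $u$ vanishes on $[-T,T]$. So $f_0$ may be replaced by $f_0-K_{8h}*f_0=O(h)$ in $\langle P_2\varphi,u\rangle$. With $\omega(y)=1+y^2$,

$$|\langle P_2\varphi,u\rangle|\le Ch^{3/2}\|P_2\varphi/\omega\|_2^2+Ch^{1/2}\|\omega u\|_2^2 .$$

Both forms are negligible, as they are $O(\ell^4h^{3/2})$ at $\varphi=\psi_z$.

Hence the variance in (A.14), plus a negligible form, is at least $\|P\varphi\|_0^2$. Add to $\mathbb X$ an independent Gaussian process with that negligible covariance. By Anderson's inequality, the right side of (A.12) is at most

$$\mathbb P\Big\{\sup_{|z|\le\ell}|\mathbb W(P\psi_z)|\le w+o(\sqrt h)\Big\}+o(\sqrt h).$$

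Finally, $\mathbb W(P\psi_z)=G_h(z)+O\{h(|\xi|+|\mathbb W(1)|)\}$ uniformly in $z$. By (A.2), the region $|z|>\ell$ may be restored when $w\ge d_0/2$. Lemma 2 now yields, for every $x$ and uniformly over estimators,

$$\inf_{\mathcal M\times\mathcal U_n}\mathbb P\{\sqrt n\|\tilde F-F\|\le d_0-x\sqrt h\}\le1-\alpha+D_{F_0}'(d_0)\{\kappa(K)a_0-x\}\sqrt h+o(\sqrt h). \tag{A.15}$$

**Step 5: Conclusion.** By (A.15), $w_n\ge d_0-\{\kappa(K)a_0+o(1)\}\sqrt h$. Since $\epsilon$ is arbitrary, this and (A.9) prove (ii). In case (i), letting $\epsilon\to0$ gives

$$\kappa^*a_0\le\liminf\frac{d_0-w_n}{\sqrt{h_n}}\le\limsup\frac{d_0-w_n}{\sqrt{h_n}}\le(1+\eta)\kappa(K)a_0\le(1+\eta)\kappa^*a_0 .$$

Case (i) does occur, for instance with $F_0$ normal and $\mathcal M$ the constant functions. Hence $\kappa^*\le(1+\eta)\kappa(K)<\infty$. Letting $\eta\to0$ proves (i).

For $x>\kappa(K)a_0$, the coverage deficit in (A.15) is of order $\sqrt h\ge\sqrt{h_n}$. Taking $\tilde F$ to be the midline of a band therefore gives the statement about random widths. □

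### A.5. Proof of Theorem 3

With $h=h_{(j)}$ and $\ell=\sqrt j$, define the nonrandom quantities

$$\bar S_j=\max\left\{\ell^{-3}\sup_z\frac{|b_h(z)|}{\sqrt{h\{f(z)+\ell^{-10}\}}},\ \frac{\ell^{100}}h\int_{-\ell}^\ell b_h^2\right\},\qquad \bar\jmath=\max\Big\{j_0,\max_{j_0\le j\le j_1}j\min(\bar S_j,1)\Big\}.$$

By (A1), $\|b_h\|\le C\sqrt n\,h^2$, so $\bar S_j\le1/j$ for all $j>j_1$. Consequently

$$\bar S_j<1\quad\text{for every }j>\bar\jmath . \tag{A.16}$$

We work on the event of Lemma 1. Note that $r_n\le h_{(j)}^{1/2+c}$ for $j\le j_1+3$.

**Step 1: The bandwidth is nearly deterministic.** We show that for $j_0\le j\le j_1$, outside a further event of probability $Ch_{(j)}^2$,

$$|\min(S_j,1)-\min(\bar S_j,1)|\le1/(4j). \tag{A.17}$$

We have $\hat b_h=b_h+G_h-G+O(r_n)$. By (A.2), the first entries of $S_j$ and $\bar S_j$, truncated at one, differ by $O(\ell^{-5/2})=o(1/j)$. If the first entry of $\bar S_j$ exceeds two, both minima in (A.17) equal one. We may therefore assume $\|b_h\|\le C\ell^3\sqrt h$.

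Put $\Lambda=B\circ F-K_h*(B\circ F)$. Then $\hat b_h=b_h-\Lambda+O(r_n+\ell h)$ on $\mathcal E_h$. The variable $\Lambda(z)$ is $\mathbb W$ applied to the centered version of $\bar K\{(z-\cdot)/h\}$. Hence

$$\mathrm{var}\,\Lambda(z)=c_Khf(z)+O(h^2),\qquad \mathrm{var}\int\varphi\Lambda\le Ch^2\|\varphi\|_2^2 ,$$

the second bound by Young's inequality. By Gaussian concentration, the $L^2[-\ell,\ell]$ norm of $b_h-\Lambda$ is within $C\ell h$ of its root mean square, with probability at least $1-h^2$. It follows that

$$\frac1h\int_{-\ell}^\ell\hat b_h^2=\frac1h\int_{-\ell}^\ell b_h^2+c_K\{\hat F_n(\ell)-\hat F_n(-\ell)\}+O(h^c).$$

Since $j_0\to\infty$, this proves (A.17).

Now let $h=h_{(\lfloor\bar\jmath\rfloor+1)}$, and apply (A.17) to all $j\in[\bar\jmath,j_1]$. The exceptional probability is $O(\ell h^2)$. An index below $\bar\jmath$ contributes less than $\bar\jmath$ to the maximum in (8). That maximum is thus within $1/4$ of $\bar\jmath$, and

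$$\bar\jmath<\hat\jmath<\bar\jmath+3,\qquad|\log(\hat h/h)|\le C/\ell .$$

The derivative of $K_h$ with respect to $\log h$ is a rescaled Schwartz function with integral zero. The argument for (A.2) therefore gives $\|G_{h_{(j)}}-G_h\|\le C\sqrt{h/\ell}$ on $\mathcal E_h$, for each $j\in(\bar\jmath,\bar\jmath+3)$. With Lemmas 1 and A.1(a),

$$\|\sqrt n(\hat F_{\hat h}-F)-G_h-b_{\hat h}\|+|\hat d(\hat h)-d_F(h)|\le C\sqrt{h/\ell}. \tag{A.18}$$

**Step 2: The bias is appreciable only on a small set.** Fix one of the at most three possible values of $\hat\jmath$, and let $b$ be the corresponding bias. By (A.16), $\|b\|\le C\ell^3\sqrt h$. For the same reason, the set

$$\mathcal B=\{z:|z|\le\ell/2,\ |b(z)|>\sqrt h/\ell\}$$

is contained in $\{f>\ell^{-10}\}$.

Take a grid bandwidth $h'$ of order $h\ell^{-10}$. Again by (A.16), $\|b_{h'}\|\le C\ell^{-2}\sqrt h$. The function $b-b_{h'}$ has spectrum in $[-2/h',2/h']$. Bernstein's inequality for such functions bounds its derivative by $C\ell^{13}h^{-1/2}$. Hence $|b|\ge\sqrt h/(2\ell)$ within distance $c\ell^{-14}h$ of each point of $\mathcal B$.

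The second entry of $\bar S_j$ bounds the integral of $b^2$ over these neighborhoods by $Ch\ell^{-100}$. A maximal $h$-separated subset of $\mathcal B$ thus has at most $C\ell^{-84}/h$ points. Let $\mathcal N$ be the union of these subsets over the possible values of $\hat\jmath$. This set is nonrandom.

**Step 3: The maximum rarely approaches that set.** Put $d=d_F(h)$ and $r=\ell^4\sqrt h$. For $z_*\in\mathcal N$ we claim that

$$\mathbb P\{\|G\|\le d+r,\ |G(z_*)|\ge d-r\}\le C\ell^{32}r^3 . \tag{A.19}$$

By symmetry, suppose $G(z_*)\ge d-r$. The event implies that $G(z_*)\in[d-r,d+r]$ and that $G-G(z_*)\le2r$ on $I'$. The latter condition depends only on $G^\circ$. By Lemma A.2(a), the former has conditional probability at most $C\ell^{10}r$.

On $I'$ we have $|f(z)-f(z_*)|\le C\ell^{10}|F(z)-F(z_*)|$. When $|\xi|\le\ell$, the latter condition therefore implies

$$B(F(z_*)+t)-B(F(z_*))\le2r+C\ell^{11}|t|,\qquad|t|\le\ell^{-22}.$$

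On this window, the increments of $B$ have density at most $\sqrt2$ with respect to Brownian increments. The law of the maximum of Brownian motion with drift gives, for $x,\lambda,s>0$,

$$\mathbb P\{W(t)\le x+\lambda t\text{ for }0\le t\le s\}\le2x(\lambda+s^{-1/2}).$$

Applying this on both sides of $F(z_*)$ bounds the probability by $C\ell^{22}r^2$. Since $\mathbb P(|\xi|>\ell)\le h^2$, (A.19) follows. Its sum over $\mathcal N$ is $O(\ell^{-40}\sqrt h)$.

**Step 4: Coverage.** The moment bound gives $\|f\|\ge c$. Hence $d\ge c$, by Lemma A.2(a) and (A.2). Put $s=\ell^{-1/4}\sqrt h$. By (8) and (A.18), $\hat w\ge d+0.9s$.

Suppose that $\|G_h\|\le d+s/2$, that the events of Step 1 and $\mathcal E_h$ occur, and that none of the events in (A.19) occurs. Then $\|G\|\le d+r$. There are three cases.

- If $|z|>\ell/2$, both $G_h(z)$ and $b_{\hat h}(z)$ are $o(1)$.
- If $|z|\le\ell/2$ and $|b_{\hat h}(z)|\le\sqrt h/\ell$, then $|G_h(z)+b_{\hat h}(z)|\le d+s/2+o(s)$.
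- Otherwise $z$ is within $h$ of a point of $\mathcal N$. Then $|G_h(z)+b_{\hat h}(z)|\le d-r+C\ell^3\sqrt h<d$.

By (A.18), the band covers $F(z)$ in every case. Lemma A.1(a) shows that the coverage probability is at least

$$1-\alpha+c\ell^{-1/4}\sqrt h-C(\ell^{-40}\sqrt h+\ell h^2+r_n).$$

Since $h\le h_{(j_0)}\to0$ and $r_n\le h^{1/2+c}$, this exceeds $1-\alpha$ for all large $n$, uniformly over $\mathcal M\times\mathcal F$. Part (i) is proved.

**Step 5: Width.** Let $j_n$ be the least $j$ with $h_{(j)}\le h_n$. For $F\in\mathcal F(v,R)$, (A.8) gives $\bar S_j\le1/j$ for all $j\ge j_n$. By (A.17), $j\min(S_j,1)\le2$ for all $j\in[j_n,j_1]$, with probability $1-o(\sqrt{h_n})$. On this event $\hat\jmath\le j_n+1$, so $\hat h\ge\{1-o(1)\}h_n$. Also $\hat h\le h_{(j_0)}\to0$. Lemmas 1 and 2, together with (A.4), now give

$$\hat w=d_{F_0}(\hat h)+o(\hat h^{1/2})=d_{F_0}-\{\kappa(K)a_{F_0}+o(1)\}\hat h^{1/2}.$$

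Theorem 2 gives $\kappa(K)\ge\kappa^*/(1+\eta)>0$, and part (ii) follows. □
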